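# Refitting the Refit: Admissibility of Empirical Risk Minimization beyond Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee proved that under Gaussian noise, no estimator beats least squares by more than a universal factor at every point of a convex class. We determine how far this property extends. In fixed design, it holds for every Lipschitz loss in a regular model and for every penalty, convex or not. This covers logistic, softmax and quantile regression. The factor depends on neither the sample size nor the class, and its dependence on the loss is optimal up to a universal constant. In random design, the same conclusion holds up to an upper isometry remainder. For Bregman losses with unbounded responses, including least squares and exponential-family likelihoods, we give a necessary and sufficient condition: the response tails must halve over intervals of bounded length. The same condition characterizes when the variance of ERM is at most a constant times the minimax risk. Poisson responses satisfy it, while some sub-Gaussian noise distributions do not.

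## 1 Introduction

Empirical risk minimization (ERM) is the default way to train a predictor, yet it can miss the minimax rate by a polynomial factor, even on convex classes (Birgé and Massart, 1993; Chatterjee, 2014). This raises the possibility that another procedure is much better at *every* target, in which case there would be no statistical reason to use ERM. Chatterjee (2014) excluded this possibility for convex least squares with Gaussian noise. Against any competitor, there is a target at which the risk of least squares is at most a universal constant times that of the competitor. This property is called *admissibility up to a constant*.

The theorem was extended to convex penalties by Chen, Guntuboyina and Zhang (2017) and given a new proof by Kur, Putterman and Rakhlin (2023). All three proofs concern square loss, Gaussian noise and a fixed design. They use that the fit is a Lipschitz function of an additive noise vector whose law does not depend on the target. In classification, however, the noise is discrete and its law changes with the target. In quantile regression the objective is not strongly convex, and with a non-convex penalty the fit need not be continuous. We therefore ask:

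> *For which losses and response distributions is ERM admissible up to a constant on every convex class?*

**Our Contribution.** We work in models where excess risk and Kullback–Leibler divergence satisfy quadratic bounds (Assumption 3.1).

1. In fixed design, penalized ERM with any Lipschitz loss is admissible up to a factor $O(\Gamma)$ on every convex class (Theorem 5.2). Here $\Gamma$ depends only on the model for a single observation. The order $\Gamma$ cannot be improved (Proposition 5.3).
2. In random design, the same holds up to an upper isometry remainder. No lower isometry or isoperimetry is needed.
3. For scalar Bregman losses in fixed design, admissibility up to a constant holds if and only if the responses have bounded *halving length* (Theorem 6.1).
4. For logistic regression with logits in $[-B,B]$, the worst-case factor is $e^{\Theta(B)}$ (Corollary 6.3).

**Paper Structure.** Section 3 describes the model and the concentration property we use. Section 4 builds a prior by repeated refitting. Section 5 gives the admissibility theorem and Section 6 the characterization. Proofs are in the appendices.

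**Notations.** We write $|\cdot|$ for the Euclidean norm, $z_+=\max(z,0)$, $\mathrm{KL}$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. The length of an interval $T$ is $|T|$.

## 2 Related Works

Our results connect three topics: optimality of ERM, convex concentration, and information-theoretic generalization bounds.

*Optimality of ERM.* Beyond the Gaussian theorem, the closest results are those of Kur et al. (2023). They prove that the variance of convex least squares is bounded by the minimax rate. They also prove *weak admissibility*, meaning that ERM attains the minimax rate at some target. Both statements extend, with the rate defined by metric entropy, to noise for which all Lipschitz functions concentrate with a dimension-free constant. That assumption excludes binary noise: on the discrete cube, the distance to the sign vectors with nonpositive sum fluctuates on the scale $n^{1/4}$. In random design they obtain only weak admissibility. We know of no earlier theorem that compares ERM on general convex classes with an arbitrary competitor outside Gaussian fixed-design regression. From Chatterjee (2014) we borrow two devices: the law of an optimizer serves as a prior, and the target is compared with a posterior draw.

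*Convex concentration.* The halving condition is due to Bobkov and Götze (1999), who showed that it characterizes the convex Poincaré inequality on the line. Feldheim et al. (2018) and Gozlan et al. (2018) related it to infimum-convolution inequalities. Lemmas B.1–B.3 are variants of these results, of the tensorization arguments of Maurey (1991) and Samson (2007), and of the symmetrization of Panchenko (2003). We prove the forms we need. The term "offset" follows Liang, Rakhlin and Sridharan (2015).

*Information-theoretic bounds.* Russo and Zou (2016) and Xu and Raginsky (2017) bounded selection bias by mutual information. Asadi, Abbe and Verdú (2018) combined such bounds with chaining. We chain along posterior means whose accuracy is guaranteed by the competitor.

## 3 Penalized Empirical Risk Minimization with General Losses

Predictions lie in a compact convex set $T\subset\mathbb R^d$. Each $t\in T$ specifies a law $p_t$ for the response $y$. The loss $\ell(t,y)$ is continuous in $t$. After subtracting a function of $y$ if necessary, we assume $\sup_t\mathbb E_t\sup_{t'}|\ell(t',y)|<\infty$.

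The data are $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$. Under a target $f$, the responses are independent given the covariates, with $y_i\sim p_{f(x_i)}$. We denote the law of $\mathcal D$ by $P_f$. The target belongs to a nonempty convex class $\mathcal F$ of $T$-valued functions.

- In **fixed design**, $\mathcal F$ is any closed convex subset of $T^n$, and $\|f\|^2=\frac1n\sum_i|f(x_i)|^2$.
- In **random design**, the $x_i$ are i.i.d. and $\|f\|^2=\mathbb E|f(x)|^2$. We assume that $\mathcal F$ is compact in this norm and that point evaluations are continuous on it.

A *penalty* is any lower semicontinuous $q:\mathcal F\to(-\infty,\infty]$ that is finite somewhere. ERM is any measurable choice of
$$\hat f\in\arg\min_{u\in\mathcal F}\{L(u,\mathcal D)+q(u)\},\qquad L(u,\mathcal D)=\frac1n\sum_{i=1}^n\ell(u(x_i),y_i).$$
Its risk is $r(f)=\mathbb E_f\|\hat f-f\|^2$. A competing estimator $\tilde f$ has risk $\tilde r(f)=\mathbb E_f\|\tilde f-f\|^2$, and the minimax risk is $\mathcal M(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\tilde r(f)$. We call ERM **$A$-admissible** if for every $\tilde f$ there is $f^*\in\mathcal F$ with $r(f^*)\le A\,\tilde r(f^*)$.

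Let $e(t,t')=\mathbb E_t[\ell(t',y)-\ell(t,y)]$ be the excess risk of one prediction.

**Assumption 3.1.** There are $\alpha,\gamma>0$ such that for all $t,t'\in T$ and $\eta\in[0,1]$,
$$e(t,t')-e(t+\eta(t'-t),t')\ge\frac{\alpha\eta}2|t'-t|^2,\qquad \mathrm{KL}(p_t\|p_{t'})\le\frac\gamma2|t'-t|^2.$$

The first condition says that a prediction improves as the truth moves toward it. The second excludes irregular models such as uniform noise, where the midrange beats the mean by an unbounded factor.

Put $\mathcal E(f,g)=\mathbb E_f[L(g,\mathcal D)-L(f,\mathcal D)]$. Averaging over the design gives
$$\mathcal E(f,g)-\mathcal E(f+\eta(g-f),g)\ge\frac{\alpha\eta}2\|g-f\|^2,\qquad \mathrm{KL}(P_f\|P_g)\le\frac{n\gamma}2\|f-g\|^2.\tag{1}$$

**Example 3.2 (Bregman losses).** Let $\ell(t,y)=\psi(t)-\langle t,y\rangle$, where $\mathbb E_ty=\nabla\psi(t)$ and $\nabla^2\psi\succeq\alpha I$ on $T$. With $u=t'-t$,
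$$\frac{d}{d\eta}e(t+\eta u,t')=-(1-\eta)\,u^\top\nabla^2\psi(t+\eta u)\,u,$$
so the first condition holds. Least squares is the case $\psi(t)=t^2/2$. If $\psi$ is the log-partition function of an exponential family $\{p_t\}$, then ERM is penalized maximum likelihood, and the second condition holds when $\nabla^2\psi\preceq\gamma I$. The logistic loss is $1$-Lipschitz. The softmax loss, with one logit fixed at zero, is $\sqrt2$-Lipschitz.

**Example 3.3 (Quantile regression).** Let $y=t+\xi$, where $\xi$ has $\tau$-quantile zero and density at least $\alpha$ on $[-|T|,|T|]$. The pinball loss is $1$-Lipschitz. Here $e(t,t')=\kappa(t'-t)$ for a convex $\kappa$ with $\kappa(0)=0$ and $\kappa(u)\ge\alpha u^2/2$. The first condition follows from $\kappa((1-\eta)u)\le(1-\eta)\kappa(u)$. The second holds for Gaussian, Laplace and Cauchy noise, among others.

Our analysis uses one concentration property. For $a\ge0$, define
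$$W_a(g,\mathcal D)=\sup_{u\in\mathcal F}\{L(g,\mathcal D)-L(u,\mathcal D)-q(u)-a\|u-g\|^2\}.$$

**Definition 3.4.** *Offset concentration* holds with parameters $(\sigma^2,\lambda_0,\mathcal I)$ if there is a statistic $\zeta(\mathcal D)\ge0$ with $\sup_f\mathbb E_f\zeta\le\mathcal I$ such that
$$\mathbb E_f\exp\{n\lambda\,[W_{\lambda\sigma^2}(g,\mathcal D)-\lambda\sigma^2\zeta(\mathcal D)]\}\le\exp\{n\lambda\,\mathbb E_fW_0(g,\mathcal D)\}$$
for all $f,g\in\mathcal F$, all penalties $q$ and all finite $\lambda\in(0,\lambda_0]$.

**Definition 3.5.** A real random variable $y$ has *halving length at most* $h>0$ if, for every $z$,
$$\mathbb P(y>z)\le\tfrac12\quad\Longrightarrow\quad\mathbb P(y>z+h)\le\tfrac12\,\mathbb P(y>z),$$
and the same holds for $-y$.

**Proposition 3.6.** *Offset concentration holds in the following cases.*

*(a) The design is fixed and $\ell(\cdot,y)$ is $G$-Lipschitz. The parameters are $(4G^2,\infty,0)$.*

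*(b) The design is random and $\ell(\cdot,y)$ is $G(y)$-Lipschitz, with $\sup_t\mathbb E_tG(y)^2\le G^2$. The parameters are $(6G^2,\infty,\sup_f\mathbb E_f\zeta)$, where*
$$\zeta(\mathcal D)=\sup_{u,g\in\mathcal F}\Big\{\frac1n\sum_{i=1}^n\frac{G(y_i)^2}{G^2}|u(x_i)-g(x_i)|^2-2\|u-g\|^2\Big\}.$$

*(c) The design is fixed, $d=1$, $\ell(t,y)=\psi(t)-ty$, and every $p_t$ has halving length at most $h$. The parameters are $(20h^2,\,1/(8h|T|),\,0)$.*

When $G(y)\equiv G$, the statistic in (b) is twice the upper isometry remainder of Kur et al. (2023). Letting $G(y)$ vary also covers square loss with finite-variance noise.

## 4 The Refitting Chain: Training on Simulated Data

We look for a target at which ERM is competitive by letting ERM move the target. We simulate data from the current target, refit, and step a random fraction of the way toward the fit. Set
$$\Gamma=\max\Big\{1,\frac{\sigma^2\gamma}{\alpha^2}\Big\},\qquad s=\min\Big\{1,\frac{\alpha\lambda_0}{2\gamma}\Big\},$$
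and let $N$ be the least integer with $4^N\ge48^2\,\Gamma$. The step sizes and their probabilities are
$$\eta_j=s\,2^{j-N}\ \ (0\le j\le N),\qquad w_j=2^{-j-2}\ \ (j<N),\qquad w_N=1-\sum_{j<N}w_j\ge\tfrac12.$$

> **Algorithm 1: Refitting Chain**
>
> Start at any $f_0\in\mathcal F$. For $m=0,1,2,\ldots$:
> 1. Draw a fresh dataset from $P_{f_m}$ and compute its fit $\hat f$.
> 2. Independently draw $j\in\{0,\ldots,N\}$ with probability $w_j$.
> 3. Set $f_{m+1}=f_m+\eta_j(\hat f-f_m)$.

The chain stays in $\mathcal F$ by convexity, and it does not depend on the competitor. We track it through the *expected training gain*
$$\Omega(f)=\mathbb E_f[L(f,\mathcal D)-L^*(\mathcal D)],\qquad L^*(\mathcal D)=\min_{u\in\mathcal F}\{L(u,\mathcal D)+q(u)\}.$$
This function is bounded on $\mathcal F$.

## 5 Bounding the Admissibility Factor

In Lemma 5.1 and Theorem 5.2, we assume Assumption 3.1 and offset concentration. The key step is that the training gain increases whenever the competitor is much better than ERM.

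**Lemma 5.1.** *Let $f^+$ be the result of one step of Algorithm 1 from $f$. For every competitor,*
$$\mathbb E\,\Omega(f^+)-\Omega(f)\ge\frac{\alpha s}{16}\Big\{r(f)-\frac{73728\,\Gamma}{s^2}\,\mathbb E\,\tilde r(f^+)-128\,\Gamma\mathcal I\Big\}.$$

Informally, a good competitor shows that the fit can be located using little information about the data. Conditioning on that information changes the empirical process only slightly. Functions near the fit therefore remain competitive on fresh data, and they do better still once the target moves toward them. Since $\Omega$ is bounded, this cannot continue forever.

**Theorem 5.2.** *For every $n$, every convex class $\mathcal F$, every penalty and every competitor $\tilde f$, there is $f^*\in\mathcal F$ with*
$$r(f^*)\le\frac{10^5\,\Gamma}{s^2}\,\tilde r(f^*)+128\,\Gamma\mathcal I.$$
*In particular, in fixed design with a $G$-Lipschitz loss, ERM is $10^5\max\{1,4G^2\gamma/\alpha^2\}$-admissible.*

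The proof is in Appendix D. In random design, Proposition 3.6(b) gives $s=1$, so the only additional cost is the upper isometry remainder. Since the penalty may be infinite, the theorem also covers ERM over any closed subset of $\mathcal F$, such as a family of bounded networks. In that case $f^*$ lies in $\mathcal F$ but need not lie in the subset.

The factor $\Gamma$ has a classical meaning. For a scalar parameter, $G^2/\alpha^2$ bounds the asymptotic variance of the M-estimator, and $1/\gamma$ is the corresponding Cramér–Rao bound. Theorem 5.2 says that passing from one parameter to an arbitrary convex class and penalty costs only a universal constant beyond their ratio.

**Proposition 5.3.** *For arbitrarily large $\Gamma$, there is a fixed-design problem with a convex Lipschitz loss and no penalty in which some competitor satisfies $r(f)\ge(\Gamma/500)\,\tilde r(f)>0$ at every $f\in\mathcal F$.*

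## 6 Characterizing the Response Distributions under Bregman Losses

Bregman losses with unbounded responses are not uniformly Lipschitz, so the tails matter. In this section the design is fixed, $T$ is an interval of positive length, and $\ell(t,y)=\psi(t)-ty$. We assume that for all $t,t'\in T$,
$$0<\alpha\le\psi''(t)\le\beta,\quad\mathbb E_ty=\psi'(t),\quad\mathrm{Var}_t(y)\le\varsigma^2,\quad\mathrm{KL}(p_t\|p_{t'})\le\frac\gamma2(t-t')^2.\tag{2}$$
This includes every nondegenerate natural exponential family with $T$ in the interior of its parameter space. It also includes least squares with centered, finite-variance additive noise satisfying the divergence bound. Write $\mathrm{Var}_f(\hat f)=\mathbb E_f\|\hat f-\mathbb E_f\hat f\|^2$.

**Theorem 6.1.** *Under (2), the following are equivalent. In (b)–(d), one finite constant $A$ must work for all $n$ and all closed convex $\mathcal F\subset T^n$.*

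*(a) For some $h<\infty$, every $p_t$ has halving length at most $h$.*

*(b) ERM is $A$-admissible for every penalty.*

*(c) Unpenalized ERM satisfies $\inf_fr(f)\le A\,\mathcal M(\mathcal F)$.*

*(d) Unpenalized ERM satisfies $\sup_f\mathrm{Var}_f(\hat f)\le A\,\mathcal M(\mathcal F)$.*

*Under (a), the bound in (d) also holds for every convex penalty.*

Necessity follows from a quantitative construction.

**Proposition 6.2.** *Assume (2), and suppose that some $p_t$ does not have halving length at most $H$. Let $\rho=1/(32\sqrt\gamma)$, and let $v>0$ satisfy*
$$2\beta\rho^2+3\beta v^2+2\varsigma v\le H\rho/10.\tag{3}$$
*Then there are $n$ and a polytope $\mathcal F\subset T^n$ on which unpenalized ERM satisfies*
$$n\,r(f)\ge n\,\mathrm{Var}_f(\hat f)\ge10^{-4}v^2\quad\text{for every }f\in\mathcal F,$$
*while $n\,\mathcal M(\mathcal F)\le\rho^2+\varsigma^2/\alpha^2$.*

**Illustration of Theorem 6.1.** Bounded responses satisfy (a). So do Gaussian and Laplace noise and the Poisson, geometric and exponential families, whose tail hazard rates are bounded below uniformly over $T$.

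Light tails alone are not sufficient. Let $y=t+\xi$ with $\xi=Z+Z'$, where $Z$ is standard normal, $Z'$ is independent of $Z$, and $\mathbb P(Z'=\pm2^j)\propto e^{-4^j/100}$ for $j\ge1$. This noise is symmetric and sub-Gaussian, and it has a smooth positive density. By data processing, square loss satisfies (2) with $\gamma=1$.

Put $z_j=3\cdot2^{j-1}$ and $\pi_j=\mathbb P(Z'\ge2^{j+1})$, which has order $e^{-4^j/25}$. Then
$$\mathbb P(\xi>z_j)\le\pi_j+e^{-4^j/8},\qquad\mathbb P(\xi>z_j+2^{j-2})\ge\pi_j\,\mathbb P(Z>-2^{j-2}).$$
The ratio of these two tail probabilities tends to one, so (a) fails. For this single noise law, least squares on suitable polytopes is beaten at every target by an arbitrarily large factor.

**Corollary 6.3.** *Let $A(B)$ be the infimum of the constants $A$ in Theorem 6.1(b) for logistic regression with $T=[-B,B]$. There are universal $c,C>0$ such that for all large $B$,*
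$$c\,e^{B/2}\le A(B)\le C\,e^{2B}.$$
*The lower bound holds without a penalty.*

## 7 Discussion

Admissibility of ERM up to a constant requires neither Gaussian noise nor a convex objective. In regular fixed-design models it always holds for Lipschitz losses. For scalar Bregman losses it is governed by the halving length of the responses.

Our results assume a well-specified model, bounded predictions and a convex class of targets. We have not optimized the numerical constant, and we do not determine the best constant in the Gaussian theorem. The exact exponent in Corollary 6.3 also remains to be found.

## Appendix A: Preliminary Facts

All sample spaces are standard Borel. We use the following standard facts.

- **Entropy inequality.** $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.
- **Information bound.** For any kernel $Q_W$, we have $I(U;V\mid W)\le\mathbb E\,\mathrm{KL}(P_{V|U,W}\|Q_W)$.
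- **Pinsker's inequality.** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- **Rademacher sums.** For independent uniform signs, $\mathbb P(\sum_j\varepsilon_ja_j\ge|a|/2)\ge3/32$. This follows from symmetry and the Paley–Zygmund inequality, since the fourth moment is at most $3|a|^4$.

By (1) and Pinsker's inequality, $f\mapsto P_f$ is continuous in total variation. As $\mathcal F$ is bounded, the risk $r$ is continuous.

The supremum defining $W_a$ can be taken over pairs $(u,z)$ in the epigraph of $q$, with $z$ in place of $q(u)$. By continuity, a fixed countable dense set of such pairs suffices.

## Appendix B: Supporting Lemmas

Let $Z$ be a random variable. Call a convex set of pairs $(a,c)$ of integrable functions of $Z$ *valid for $Z$* if, for every finite family $(a^k,c^k)$ in the set and all reals $\rho_k$,
$$\mathbb E\exp\max_k\{a^k(Z)-c^k(Z)+\rho_k\}\le\exp\mathbb E\max_k\{a^k(Z)+\rho_k\}.\tag{4}$$

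**Lemma B.1 (Tensorization).** *Let $Z_1,\ldots,Z_n$ be independent, and let $\mathcal G_i$ be valid for $Z_i$. For countable families $(a_i^k,c_i^k)\in\mathcal G_i$ and reals $\rho_k$,*
$$\mathbb E\exp\sup_k\Big\{\sum_i(a_i^k-c_i^k)(Z_i)+\rho_k\Big\}\le\exp\mathbb E\sup_k\Big\{\sum_ia_i^k(Z_i)+\rho_k\Big\}.$$

*Proof.* By monotone convergence it suffices to treat $k\le K$. We use induction on $n$. Apply (4) to $Z_n$ with the other variables fixed. This bounds the left side by $\mathbb Ee^H$, where
$$H=\mathbb E_{Z_n}\max_k\Big\{\sum_{i<n}(a_i^k-c_i^k)(Z_i)+a_n^k(Z_n)+\rho_k\Big\}.$$
For a measurable rule $\kappa=\kappa(Z_n)\in\{1,\ldots,K\}$, put $\pi_k=\mathbb P(\kappa=k)$ and $\bar\rho=\mathbb E[a_n^\kappa(Z_n)+\rho_\kappa]$. Then
$$H=\sup_\kappa\Big\{\sum_{i<n}\sum_k\pi_k(a_i^k-c_i^k)(Z_i)+\bar\rho\Big\}.$$
The supremum can be restricted to a countable dense set of the attainable vectors $(\pi,\bar\rho)\in\mathbb R^{K+1}$. Each $\mathcal G_i$ is convex, so the induction hypothesis gives
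$$\log\mathbb Ee^H\le\mathbb E\sup_\kappa\Big\{\sum_{i<n}\sum_k\pi_ka_i^k(Z_i)+\bar\rho\Big\}=\mathbb E\max_k\Big\{\sum_{i\le n}a_i^k(Z_i)+\rho_k\Big\}.\qquad\square$$

**Lemma B.2.** *For any $Z$, the integrable pairs satisfying $c(z)\ge\mathbb E(a(z)-a(Z))^2$ for all $z$ form a valid set.*

*Proof.* The set is convex. Let $k(z)$ attain the maximum on the left of (4). Put
$$F(z)=\max_k\{a^k(z)+\rho_k\},\qquad\tilde F(z)=a^{k(z)}(z)+\rho_{k(z)}\le F(z).$$
For an independent copy $Z'$, let $d_1=\tilde F(Z)-F(Z')$ and $d_2=\tilde F(Z')-F(Z)$. These variables have the same law, and $d_1+d_2\le0$. Also $d_1\le a^{k(Z)}(Z)-a^{k(Z)}(Z')$.

By Jensen's inequality over $Z'$, the left side of (4) divided by the right side is at most $\mathbb E\chi(d_1)$, where $\chi(z)=e^{z-z_+^2}$. It remains to show that $\chi(d_1)+\chi(d_2)\le2$.

This is clear if both arguments are nonpositive. Otherwise it follows from $e^{z-z^2}+e^{-z}\le2$ for $z>0$. For $z\ge1$ both terms are at most one. For $z<1$, the bound $\log(1+u)\ge u-u^2/2$ at $u=z-z^2/2$ gives $e^{z-z^2}\le1+z-z^2/2$, while $e^{-z}\le1-z+z^2/2$. $\square$

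**Lemma B.3.** *Let $y$ have halving length at most $h$. The pairs in which $a$ is affine with slope $v$ satisfying $|v|\le1/(8h)$, and $c$ is a constant at least $20h^2v^2$, form a valid set for $y$.*

*Proof.* The set is convex. We may take $c^k=20h^2v_k^2$ and absorb the intercepts into $\rho_k$. Let
$$F(z)=\max_k\{v_kz-20h^2v_k^2+\rho_k\},$$
and let $v(z)$ be the slope of a maximizing term. Then $F$ is convex and $v(z)$ is a subgradient. With $\bar h=2h$, it suffices to prove
$$\log\mathbb Ee^{F(y)}\le\mathbb EF(y)+5\bar h^2\,\mathbb Ev(y)^2.\tag{5}$$
All the expectations below are finite, since the tails decay like $2^{-|z|/h}$ and $|v|\le1/(8h)$.

Let $m$ be a median of $y$. For $z\ge m$, repeated halving gives $\mathbb E(y-z)_+\le\bar h\,\mathbb P(y>z)$. A convex function $H$ that vanishes on $(-\infty,m]$ is a nonnegative mixture of the functions $(\cdot-z)_+$ with $z\ge m$. Hence, with $H'$ the left derivative,
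$$\mathbb EH(y)\le\bar h\,\mathbb EH'(y).\tag{6}$$
The reflected statement holds to the left of $m$.

Put $U=F(y)-F(m)$ and $\phi(u)=e^u-1-u$. Then $\log\mathbb Ee^U\le\mathbb EU+\mathbb E\phi(U)$. Applying (6) on each side of $m$ to the convex function $\phi((F-F(m))_+)$ gives
$$\mathbb E\phi(U_+)\le\mathbb E\big[(e^{U_+}-1)\,\bar h|v(y)|\big].$$
For $u\ge0$ and $0\le z\le1/4$,
$$(e^u-1)z=z\phi(u)+uz\le\tfrac14\phi(u)+\tfrac18u^2+2z^2\le\tfrac12\phi(u)+2z^2.$$
Thus $\mathbb E\phi(U_+)\le4\bar h^2\,\mathbb Ev(y)^2$.

For the negative part, assume by reflection that $v(m)\ge0$. Convexity gives $(-U)_+\le v(m)(m-y)_+$. Since $v(y)\ge v(m)$ whenever $y\ge m$, we have $v(m)^2\le2\,\mathbb Ev(y)^2$. Two uses of the reflected form of (6) give $\mathbb E(m-y)_+^2\le\bar h^2$. Finally, $\phi(u)\le u^2/2$ for $u\le0$, so
$$\mathbb E[\phi(U);U<0]\le\bar h^2\,\mathbb Ev(y)^2.$$
Adding the two parts proves (5). $\square$

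**Lemma B.4 (Change of measure).** *Assume offset concentration, and let $0<\lambda\le\lambda_0$ and $a\ge0$. For any law $Q$ of the data under which the terms are integrable,*
$$\mathbb E_QW_{a+\lambda\sigma^2}(g,\mathcal D)\le\mathbb E_fW_a(g,\mathcal D)+\frac{\mathrm{KL}(Q\|P_f)}{n\lambda}+\lambda\sigma^2\,\mathbb E_Q\zeta.\tag{7}$$
*Moreover, let $\mathcal D\sim P_f$, and let $g,u$ be random elements of $\mathcal F$ with $I(\mathcal D;(g,u))\le nJ$. Let $\mathcal D^\circ\sim P_f$ be independent of them, and put $\Delta(\cdot)=L(g,\cdot)-L(u,\cdot)$. Then*
$$\mathbb E[\Delta(\mathcal D)-\Delta(\mathcal D^\circ)]\le\frac J\lambda+\lambda\sigma^2(\mathbb E\|u-g\|^2+\mathcal I).\tag{8}$$

*Proof.* For (7), apply Definition 3.4 to the penalty $q+a\|\cdot-g\|^2$ and use the entropy inequality. For (8), condition on $(g,u)$. Apply (7) with $a=0$, with $Q$ the conditional law of $\mathcal D$, and with the penalty that is zero at $u$ and infinite elsewhere. Then average. $\square$

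## Appendix C: Proofs in Section 3

**Proof of Proposition 3.6.** Fix $f,g,q$ and $\lambda$. Apply Lemma B.1 to the $n$ observations. Index the family by the countable set of pairs $(u,z)$ from Appendix A, with
$$a_i=\lambda[\ell(g(x_i),y_i)-\ell(u(x_i),y_i)],\qquad\rho=-n\lambda z.$$
The exponent on the right side is then $n\lambda\,\mathbb E_fW_0(g,\mathcal D)$. It remains to find valid offsets with
$$\sum_ic_i\le n\lambda^2\sigma^2(\|u-g\|^2+\zeta).$$
Write $\delta_i=|u(x_i)-g(x_i)|$.

(a) Here $|a_i|\le\lambda G\delta_i$, so Lemma B.2 allows $c_i=4\lambda^2G^2\delta_i^2$.

(b) Lemma B.2 allows $c_i=2\lambda^2(G(y_i)^2\delta_i^2+G^2\|u-g\|^2)$. These sum to at most $2n\lambda^2G^2(3\|u-g\|^2+\zeta)$.

(c) The function $a_i$ is affine in $y_i$, and its slope has absolute value $\lambda\delta_i\le1/(8h)$. Lemma B.3 allows $c_i=20h^2\lambda^2\delta_i^2$. $\square$

## Appendix D: Proofs in Section 5

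### D.1 Proof of Lemma 5.1

Fix $f$, let $\mathcal D\sim P_f$ have fit $\hat f$, and write $r=r(f)$. Put $g_j=f+\eta_j(\hat f-f)$. Given $\mathcal D$, draw independent datasets $\mathcal D_j\sim P_{g_j}$ for $0\le j\le N$. Define
$$b_j=\mathbb E\|\tilde f(\mathcal D_j)-g_j\|^2,\qquad\text{so that}\qquad\mathbb E\,\tilde r(f^+)=\sum_jw_jb_j.$$
We may assume that $\mathcal I$ and all the $b_j$ are finite. Set
$$\lambda=\frac{2\gamma s}\alpha,\qquad\lambda_j=48\,\lambda\,2^j4^{-N}.$$
The definitions of $s$, $N$ and $\Gamma$ give
$$\lambda_j\le\lambda\le\lambda_0,\qquad\sum_j\lambda_j\le2\lambda,\qquad\lambda\sigma^2\le2\alpha s\Gamma.$$

**Step 1: Locating the fit.** Let $\bar f_{-1}=f$ and $\bar f_j=\mathbb E[\hat f\mid\mathcal D_0,\ldots,\mathcal D_j]$. These lie in $\mathcal F$ by convexity. Put $M_j=\mathbb E\|\hat f-\bar f_j\|^2$. Comparing the posterior mean with the estimate $f+(\tilde f(\mathcal D_j)-f)/\eta_j$ gives
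$$M_{-1}=r,\qquad M_j\le b_j/\eta_j^2\quad(j\ge0).\tag{9}$$

Let $J_j=I(\mathcal D;\mathcal D_0,\ldots,\mathcal D_j)/n$. Expand this by the chain rule. In the $i$-th term, use the information bound with reference law $P_{f+\eta_i(\bar f_{i-1}-f)}$. By (1),
$$J_j\le\frac\gamma2\sum_{i=0}^j\eta_i^2M_{i-1}.\tag{10}$$

Draw $f'$ from the conditional law of $\hat f$ given $\mathcal D_0,\ldots,\mathcal D_N$, conditionally independently of $\mathcal D$. Then $f'$ has the same law as $\hat f$, and
$$\mathbb E\|f'-\hat f\|^2=2M_N,\qquad\mathbb E\|f'-\bar f_{N-1}\|^2=M_{N-1}.$$

**Step 2: The selection bias of $f'$.** Let $\mathcal D^\circ\sim P_f$ be independent of everything else, and define
$$S=\mathbb E[L(f',\mathcal D^\circ)-L(f',\mathcal D)].$$
Set $u_j=\bar f_j$ for $-1\le j<N$, and $u_N=f'$. For $0\le j\le N$, Jensen's inequality and Step 1 give $\mathbb E\|u_j-u_{j-1}\|^2\le M_{j-1}$. By data processing, $I(\mathcal D;(u_{j-1},u_j))\le nJ_j$. Apply (8) to each pair $(u_{j-1},u_j)$ with parameter $\lambda_j$. The left sides telescope, so
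$$S\le\sum_{j=0}^N\Big(\frac{J_j}{\lambda_j}+\lambda_j\sigma^2M_{j-1}\Big)+2\lambda\sigma^2\mathcal I.\tag{11}$$

**Step 3: Moving the target.** Fix $k\in\{0,\ldots,N\}$ and let $g'=f+\eta_k(f'-f)$, which has the law of $g_k$. Taking $u=\hat f$ in the definition of $W$ yields
$$\begin{aligned}\mathbb EW_{2\lambda\sigma^2}(f',\mathcal D)&\ge\mathbb E[L(f',\mathcal D)-L^*(\mathcal D)]-4\lambda\sigma^2M_N\\&=\Omega(f)+\mathbb E\,\mathcal E(f,f')-S-4\lambda\sigma^2M_N.\end{aligned}$$

For an upper bound, condition on $f'$ and apply (7) twice. First pass from the conditional law of $\mathcal D$ to $P_f$, with $a=\lambda\sigma^2$. Then pass from $P_f$ to $P_{g'}$, with $a=0$. For fixed $f'$, the mean of $W_0(f',\cdot)$ under $P_{g'}$ is $\mathcal E(g',f')+\Omega(g')$. Averaging over $f'$ and using (1), we obtain
$$\mathbb EW_{2\lambda\sigma^2}(f',\mathcal D)\le\mathbb E[\mathcal E(g',f')+\Omega(g')]+\frac{J_N+\gamma\eta_k^2r/2}\lambda+2\lambda\sigma^2\mathcal I.$$

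By (1), $\mathbb E[\mathcal E(f,f')-\mathcal E(g',f')]\ge\alpha\eta_kr/2$. Since $\eta_k\le s$, we also have $\gamma\eta_k^2r/(2\lambda)\le\alpha\eta_kr/4$. Therefore
$$\mathbb E\,\Omega(g_k)-\Omega(f)\ge\frac{\alpha\eta_k}4r-S-\frac{J_N}\lambda-4\lambda\sigma^2M_N-2\lambda\sigma^2\mathcal I.$$
Average over $k$ with weights $w_k$, using $\sum_kw_k\eta_k\ge s/2$. Then insert (11) and $J_N/\lambda\le J_N/\lambda_N$:
$$\mathbb E\,\Omega(f^+)-\Omega(f)\ge\frac{\alpha s}8r-2\sum_j\frac{J_j}{\lambda_j}-\sum_j\lambda_j\sigma^2M_{j-1}-4\lambda\sigma^2(M_N+\mathcal I).\tag{12}$$

**Step 4: Summing over scales.** Let $U=\sum_{j=0}^N2^{-j}\eta_j^2M_{j-1}$. By (10) and the inequality $48^2\Gamma\le4^N$,
$$\sum_j\frac{J_j}{\lambda_j}\le\frac{\gamma4^N}{48\lambda}U=\frac{4^N\alpha}{96\,s}U,\qquad\sum_j\lambda_j\sigma^2M_{j-1}=\frac{48\lambda\sigma^2}{s^2}U\le\frac{4^N\alpha}{24\,s}U.$$
By (9) and $\eta_j=2\eta_{j-1}$,
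$$U\le s^24^{-N}r+8\sum_{j<N}w_jb_j.$$
Minimality of $N$ gives $4^N\le9216\,\Gamma$. Hence the two sums in (12) contribute at most
$$\frac{4^N\alpha}{16\,s}U\le\frac{\alpha s}{16}\Big(r+\frac{73728\,\Gamma}{s^2}\sum_{j<N}w_jb_j\Big).$$
Since $M_N\le b_N/s^2$ and $w_N\ge1/2$, the last term satisfies
$$4\lambda\sigma^2(M_N+\mathcal I)\le\frac{\alpha s}{16}\Big(\frac{256\,\Gamma}{s^2}w_Nb_N+128\,\Gamma\mathcal I\Big).$$
Substituting both bounds into (12) proves the lemma. $\square$

### D.2 Proof of Theorem 5.2

Suppose that the conclusion fails. Then at every point of $\mathcal F$,
$$\bar r:=r-128\,\Gamma\mathcal I>10^5\,\Gamma s^{-2}\,\tilde r\ge0.$$
The function $\bar r$ is continuous and $\mathcal F$ is compact, so $\min\bar r>0$. Summing Lemma 5.1 along Algorithm 1 gives
$$\mathbb E\,\Omega(f_K)-\Omega(f_0)\ge\frac{\alpha s}{16}\sum_{m<K}\Big(\mathbb E\,\bar r(f_m)-\tfrac34\mathbb E\,\bar r(f_{m+1})\Big)\ge\frac{\alpha s}{16}\Big(\frac K4\min\bar r-\max\bar r\Big).$$
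The right side tends to infinity with $K$, which contradicts the boundedness of $\Omega$. The last assertion of the theorem follows from Proposition 3.6(a). $\square$

### D.3 Proof of Proposition 5.3

Let $T=[-\frac12,\frac12]$ and $y=(z,\varepsilon)$, where $z\in\{\pm1\}$ has mean $t$ and $\varepsilon$ is an independent uniform sign. For $0<\alpha\le1$, take
$$\ell(t,y)=\frac\alpha2(t-z)^2-t\varepsilon.$$
Then $e(t,t')=\frac\alpha2(t-t')^2$, and we may take $G=5/2$. Bounding KL by the $\chi^2$ divergence gives $\gamma=8/3$. Thus $\Gamma=200/(3\alpha^2)$.

Let $\mathcal F$ consist of the constant functions. ERM is $\bar z+\bar\varepsilon/\alpha$ clipped to $T$, where bars denote sample means. Before clipping, it has mean $t$ and variance at least $1/(n\alpha^2)$. By the Berry–Esseen theorem, for large $n$ and uniformly in $t$, it deviates by at least $1/(\alpha\sqrt n)$ toward the farther endpoint with probability at least $1/7$. Hence
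$$r\ge\frac1{7n\alpha^2}\ge\frac\Gamma{500\,n}$$
at every target. The competitor $\bar z$ has risk $(1-t^2)/n$. $\square$

## Appendix E: Proofs in Section 6

### E.1 Proof of Proposition 6.2

**Step 1: Block maxima fluctuate.** Reflecting $t$ and $y$ if necessary, there are $t$ and $z$ with
$$p:=\mathbb P_t(y>z)\le\tfrac12,\qquad\mathbb P_t(y>z+H)>p/2.$$
Let $m=\lfloor1/p\rfloor$, so that $2/3\le mp\le1$. The maximum of $m$ independent responses is at most $z$ with probability $(1-p)^m\ge1/4$. It exceeds $z+H$ with probability at least $1-e^{-1/3}>1/4$. By continuity in total variation, both probabilities are at least $1/5$ at some $t_0\in T$ with $t_0<\max T$.

Take $k$ pairs of blocks, each block consisting of $m$ responses from $p_{t_0}$. Let $D_j$ be the maximum of the first block in pair $j$ minus the maximum of the second. The $D_j$ are independent and symmetric, and $\mathbb P(|D_j|>H)\ge2/25$.

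For large $k$, the law of large numbers gives $\sum_jD_j^2\ge kH^2/25$ with probability at least $1/2$. Condition on the $|D_j|$ and use the Rademacher bound of Appendix A. With $a=\rho/\sqrt k$, for each choice of sign,
$$\mathbb P\Big(\pm a\sum_jD_j\ge H\rho/10\Big)\ge\frac3{64}.\tag{13}$$

**Step 2: The class.** Put $\epsilon=v/\sqrt k$, and enlarge $k$ so that $t_0+\max(a,\epsilon)\in T$. Use the $2k$ blocks together with $k$ further coordinates, so that $n=2km+k$. Let $\mathcal F$ consist of the vectors $t_0\mathbf 1+u$ with $u\ge0$ such that, for some $c\in[0,1]$:

- in each pair, $u$ sums to $ac$ on the first block and to $a(1-c)$ on the second;
- $u$ equals $\epsilon c$ on each of the last $k$ coordinates.

This is a polytope in $T^n$. The block part of $u$ has squared Euclidean norm at most $ka^2=\rho^2$, and the remaining part has squared norm at most $v^2$.

Under any target in $\mathcal F$, Pinsker's inequality puts the law of the block responses within total variation $\rho\sqrt\gamma/2=1/64$ of their law in Step 1. So each event in (13) has probability at least $1/32$.

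**Step 3: ERM.** Let $\xi_i=y_i-\psi'(t_0)$. Up to a term independent of $u$, the objective $nL$ equals $B(u)-\langle u,\xi\rangle$, where $0\le B(u)\le\beta(\rho^2+v^2)/2$.

For fixed $c$, the inner product $\langle u,\xi\rangle$ is maximized by placing each block's mass on its largest response. This maximum is an affine function of $c$, with slope
$$\Delta=a\sum_jD_j+\epsilon\sum_{i>2km}\xi_i.$$
Let $\hat c$ be the parameter of the fit. Comparing the fit with these maximizers at $c=1$ and at $c=0$ gives
$$(1-\hat c)\Delta\le\tfrac\beta2(\rho^2+v^2),\qquad-\hat c\,\Delta\le\tfrac\beta2(\rho^2+v^2).$$

The second term of $\Delta$ is independent of the first. Its mean has absolute value at most $\beta v^2$, and its variance is at most $\varsigma^2v^2$. By Chebyshev's inequality, its absolute value is at most $\beta v^2+2\varsigma v$ with probability at least $3/4$.

By (3), each of the events $\pm\Delta\ge2\beta(\rho^2+v^2)$ therefore has probability at least $3/128$. They force $\hat c\ge3/4$ and $\hat c\le1/4$, respectively. At every target,
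$$n\,\mathrm{Var}_f(\hat f)\ge v^2\,\mathrm{Var}(\hat c)\ge\frac{v^2}4\Big(\frac3{128}\Big)^2\ge10^{-4}v^2.$$

**Step 4: The competitor.** Predict $t_0$ on the blocks, at a total squared error of at most $\rho^2$. On the last $k$ coordinates, clip their sample mean to $\psi'(T)$ and apply $(\psi')^{-1}$. This map is $1/\alpha$-Lipschitz, so the expected total squared error there is at most $\varsigma^2/\alpha^2$. $\square$

### E.2 Proof of Theorem 6.1

**(a) implies (b).** Combine Example 3.2, Proposition 3.6(c) and Theorem 5.2.

**(b) implies (c).** Apply (b) to competitors whose maximal risk approaches $\mathcal M(\mathcal F)$.

**Each of (c) and (d) implies (a).** If (a) fails, Proposition 6.2 applies for every $H$. Then $v$ can be arbitrarily large while the bound on $n\mathcal M(\mathcal F)$ stays fixed.

**(a) implies (d), for every convex penalty.** Take $\sigma^2$ and $\lambda_0$ from Proposition 3.6(c), and set
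$$\lambda=\min\{\lambda_0,\ \alpha/(8\sigma^2)\},\qquad\eta^2=\min\{1,\ \alpha\lambda/(8\gamma)\}.$$
Let $\mathcal D\sim P_f$ have fit $\hat f$, with mean $\bar f$ and variance $V$. Given $\mathcal D$, draw $\mathcal D'$ from the target $\bar f+\eta(\hat f-\bar f)$. Then draw $f'$ from the conditional law of $\hat f$ given $\mathcal D'$. As in Step 1 of Appendix D.1,
$$J:=\frac{I(\mathcal D;f')}n\le\frac{\gamma\eta^2V}2,\qquad M:=\mathbb E\|f'-\hat f\|^2\le\frac{2\mathcal M(\mathcal F)}{\eta^2}.$$

Let $\mathcal D^\circ\sim P_f$ be independent of these variables, with fit $\hat f^\circ$. Strong convexity gives
$$L(u,\mathcal D^\circ)+q(u)\ge L^*(\mathcal D^\circ)+\tfrac\alpha2\|u-\hat f^\circ\|^2.$$
Since $\|u-\hat f^\circ\|^2+\|u-f'\|^2\ge\frac12\|\hat f^\circ-f'\|^2$ and $\mathbb E\|\hat f^\circ-f'\|^2=2V$, it follows that
$$\mathbb EW_{\alpha/2}(f',\mathcal D^\circ)\le\mathbb E[L(f',\mathcal D^\circ)-L^*(\mathcal D^\circ)]-\tfrac\alpha2V.$$
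On the original data, taking $u=\hat f$ gives
$$\mathbb EW_{\alpha/2+\lambda\sigma^2}(f',\mathcal D)\ge\mathbb E[L(f',\mathcal D)-L^*(\mathcal D)]-(\tfrac\alpha2+\lambda\sigma^2)M.$$
By (7), applied conditionally on $f'$,
$$\mathbb EW_{\alpha/2+\lambda\sigma^2}(f',\mathcal D)\le\mathbb EW_{\alpha/2}(f',\mathcal D^\circ)+J/\lambda.$$
By (8), applied to the pair $(\bar f,f')$,
$$\mathbb E[L(f',\mathcal D^\circ)-L(f',\mathcal D)]\le J/\lambda+\lambda\sigma^2V.$$
Combining the last four displays,
$$\frac\alpha2V\le\frac{2J}\lambda+\lambda\sigma^2V+\Big(\frac\alpha2+\lambda\sigma^2\Big)M\le\frac\alpha4V+\frac{5\alpha}8M.$$
Hence $V\le5\mathcal M(\mathcal F)/\eta^2$, where $\eta$ depends only on $\alpha,\gamma,h$ and $|T|$. $\square$

### E.3 Proof of Corollary 6.3

On $[-B,B]$ we may take $G=1$, $\gamma=1/4$ and $\alpha=e^{-B}/4$. Theorem 5.2 gives the upper bound.

For the lower bound, restrict the logits to $[-B,1-B]$, with $B\ge1$. There (2) holds with $\alpha=e^{-B}/4$ and $\beta=\gamma=\varsigma^2=e^{1-B}$. Since
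$$0<\mathbb P(y>\tfrac12)=\mathbb P(y>0)\le\tfrac12,$$
Proposition 6.2 applies with $H=1/2$. In terms of $z=\sqrt\beta\,v$, condition (3) reads
$$\frac1{512}+3z^2+2z\le\frac1{640\sqrt\beta}.$$
For large $B$, this holds with $z^2=1/(4000\sqrt\beta)\ge1$. Therefore
$$A(B)\ge\frac{\inf_fr(f)}{\mathcal M(\mathcal F)}\ge\frac{10^{-4}z^2}{1/1024+16e^2}\ge c\,e^{B/2}.\qquad\square$$
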